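# FROM THE BAYESIAN BOOTSTRAP TO THE POSTERIOR: GIBBS SAMPLING OF BERNSTEIN DENSITIES

Claude

*Autonomous unpublished manuscript*

The Bayesian bootstrap distribution of a Bernstein density of order $k$ is the law of the first output of the Gibbs sampler for the posterior, if every observation is initially labeled by its histogram cell. We ask what the later outputs are worth as inference. Suppose that the true density is positive and Hölder of order greater than $s>1$, that $k\asymp n^{2/(2s+1)}$ is deterministic, and that the Dirichlet prior is nearly symmetric with parameters at most $n^{o(1)}$. We find the limit distribution of the density at an interior point after $t$ sweeps, for every $t$ up to $n/k$ divided by a power of $\log n$. If the Dirichlet parameters exceed a suitable power of $\log n$, all $t$ and the posterior itself are covered. For fixed $t$, the rate $n^{-s/(2s+1)}$ is attained once $2t+2\ge s$, and credible intervals are strictly conservative if $t\ge1$ and $2t+2>s$. When $t\to\infty$, their coverage is asymptotically exact, even while the chain is far from equilibrium. The variance then grows like $\sqrt{\log\tau}$, where $\tau=\min(t,n/k)$, and the correlation at lag $\tau^\mu$ tends to $1-\sqrt\mu$ for $0\le\mu\le1$.

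**1. Introduction.** A Bernstein density of order $k$ on $[0,1]$ has the form

$$f(x)=\sum_{j=1}^k w_j\beta_j(x),\qquad \beta_j=kp_j,\qquad p_j(x)=\binom{k-1}{j-1}x^{j-1}(1-x)^{k-j},\tag{1.1}$$

where $w$ is a probability vector. Let $X_1,\dots,X_n$ be a sample from a density $f_0$. Vitale (1975) estimated $f_0$ by taking $w_j$ to be the fraction of the sample in the cell $I_j=((j-1)/k,j/k]$. Petrone (1999) placed a prior on $k$ and a Dirichlet prior $D(\alpha_1,\dots,\alpha_k)$ on $w$, and Petrone and Wasserman (2002) proved consistency. Ghosal (2001) obtained the posterior rate $n^{-1/3}$, up to a logarithm, for positive, twice differentiable densities. Kruijer and van der Vaart (2008) extended this to lower smoothness, and Rousseau (2010) obtained nearly minimax rates with a different class of beta mixtures.

Ghosal (2001) also studied a substitute for the posterior, based on the Bayesian bootstrap (BB) of Rubin (1981) and Lo (1987). It draws $w$ from $D(\alpha_1+N_1,\dots,\alpha_k+N_k)$, where $N_j$ counts the observations in $I_j$. For $k\asymp n^{2/5}$, he proved the rate $n^{-2/5}$ and conjectured a normal limit. He pointed out that the bias of BB intervals is as large as their width, and he emphasized how unlike the posterior the BB is.

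There is, however, a natural path from one to the other. For given $k$, the usual Gibbs sampler for mixture weights [Diebolt and Robert (1994)] attaches a label $Z_i\in\{1,\dots,k\}$ to each observation and alternates two steps.

(i) Draw $w$ from $D(\alpha_1+N_1,\dots,\alpha_k+N_k)$, where $N_j=\#\{i:Z_i=j\}$.

(ii) Draw the labels independently, with $P(Z_i=j)$ proportional to $w_j\beta_j(X_i)$.

Start with $Z_i=j$ for $X_i\in I_j$. Let $f^{(0)},f^{(1)},\dots$ be the densities produced by step (i), and let $\Pi_{n,t}$ be the law of $f^{(t)}$ given the data. Then $\Pi_{n,0}$ is exactly the BB distribution, while the stationary law $\Pi_{n,\infty}$ is the posterior given $k$. What lies in between? In particular, is an unfinished run of the sampler a valid method of inference?

The following assumptions hold throughout.

(A1) The density $f_0$ is bounded away from zero and belongs to $C^\gamma[0,1]$. That is, its derivative of order $\lceil\gamma\rceil-1$ is Hölder with exponent $\gamma-\lceil\gamma\rceil+1$.

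(A2) The order is deterministic, and $k\asymp n^{2/(2s+1)}$ for some $1<s\le\gamma$.

(A3) We have $\alpha_j\ge0$ and $\max_j|\alpha_j-a|=O(1/k)$, where $0\le a=a_n\le n^{o(1)}$.

Condition (A3) includes the uniform prior ($a=1$), Bernstein–Dirichlet priors with a bounded base density, and the null prior of Rubin's BB (both with $a=0$). Call a sequence $t_n\in\{0,1,\dots,\infty\}$ *admissible* if, for each $n$,

$$t_n\le \frac{n}{k(\log n)^{C_0}}\qquad\text{or}\qquad a_n\ge(\log n)^{C_0}.\tag{1.2}$$

Here $C_0$ is a sufficiently large constant.

We determine the limit law of $f^{(t)}(x)$, $0<x<1$, for fixed $t$ and, when $\gamma>s$, for every admissible $t_n\to\infty$. After a fixed number $t$ of sweeps, the bias is $O(k^{-\min(t+1,\gamma/2)})$. The variance of $\Pi_{n,t}$ equals the sampling variance of its center when $t=0$, strictly exceeds it for each fixed $t\ge1$, and equals it again as $t\to\infty$. Thus, at Ghosal's order $k\asymp n^{2/5}$ and for $\gamma>2$, a single sweep repairs the BB interval: a nominal 95% interval has limiting coverage about 96.6%. When $\gamma>s$, the empirical quantiles of one run of any admissible length tending to infinity give exact coverage, with no burn-in. This is not a consequence of mixing, because the width of the interval keeps growing like $(\log t)^{1/4}$ until $t$ is nearly $n/k$.

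The second alternative in (1.2) permits $t_n=\infty$, and so gives a pointwise Bernstein–von Mises theorem for the posterior. For bounded Dirichlet parameters, our results stop at the first bound in (1.2), and we do not obtain the limit law of the posterior itself.

Bernstein–von Mises theorems are available for histogram and series priors [Castillo and Nickl (2014)], for the Dirichlet process [Ray and van der Vaart (2021)] and for Euclidean parameters of some mixtures [Franssen, Nguyen and van der Vaart (2024)]. We know of none for the value of a Bernstein density, nor of a limit theory for its sampler before equilibrium. In fixed dimension, approximating a Gibbs sampler or a stochastic EM algorithm by an autoregression is an established idea [Sahu and Roberts (1999), Nielsen (2000)]; see also Ascolani and Zanella (2024). That a multiplicative correction or an EM step reduces the bias of a kernel estimator is also known [Jones, Linton and Nielsen (1995), Jones and Henderson (2009)]. The difficulty here is that the dimension and the number of sweeps both grow polynomially, while the linearized sweep barely contracts in most directions. Adding up the errors of single sweeps is then too crude. We localize powers of the linearized sweep by the conjugation method of Combes and Thomas (1973), and exploit cancellation in time by a discrete form of Young's (1936) integration argument.

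Section 2 contains the linear approximation. Rates are derived from it in Section 3, credible intervals in Section 4, and the behavior of a single run in Section 5. Four lemmas are proved in the Appendix. We write $L=\log n$, and $c,C$ for positive constants. The symbol $\lesssim$ hides a constant factor. A quantity is *negligible* if it is $O(n^{-C})$ for every $C$. The symbol $\preceq$ hides a constant, a power of $L$ that does not depend on $C_0$, and an additive negligible term. Bounds are for large $n$ and are uniform in the indices displayed.

**2. Linear approximation of the sampler.** Put $\nu=n/k$ and $\varepsilon_n=k^{1/4}n^{-1/2}$, so that $\varepsilon_n\asymp k^{-s/2}\asymp n^{-s/(2s+1)}$. Since $s>1$,

$$(a+1)/\nu+n^{-1/2}\le n^{-c}\varepsilon_n.\tag{2.1}$$

We identify vectors with functions on the grid $y_j=(j-1)/(k-1)$ and multiply them coordinatewise. Define

$$\omega(x)=x(1-x),\qquad \ell(x)=1+\sqrt{k\omega(x)},\qquad \rho(x)=(\nu\ell(x))^{-1/2},$$

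and write $\ell_j,\rho_j$ for the values at $y_j$. Then $\varepsilon_n\lesssim\rho\le\nu^{-1/2}$ and $\int\rho^2\lesssim\varepsilon_n^2$. At a fixed interior point, $\rho(x)\asymp\varepsilon_n$. Standard binomial estimates give

$$p_j(x)\lesssim\min\{1/\ell(x),1/\ell_j\},\qquad \sum_j|p_j'(x)|\lesssim k/\ell(x).\tag{2.2}$$

A *window* about $x$ is a set $\{y:|y-x|\le L^C\ell(x)/k\}$. On a window, $\ell$ and $\rho$ are constant up to powers of $L$. A vector or function is *located at $x$* if it is bounded by a power of $n$ and is negligible outside a window about $x$. By Bernstein's inequality, the operators

$$Kg=\sum_jg_jp_j,\qquad (K^*\phi)_j=\int\phi\,\beta_j$$

preserve this property.

The population version of a sweep is the EM step

$$\bar g_0(j)=k\int_{I_j}f_0,\qquad \bar g_{t+1}=\bar g_t\,K^*(f_0/K\bar g_t),\qquad \bar f^{(t)}=K\bar g_t.\tag{2.3}$$

Fix an integer $t_0\ge\gamma/2$ and put $g_*=\bar g_{t_0}$, $f_*=Kg_*$. By Lemma A.1, $g_*-f_0=O(k^{-1/2})$ and $f_*-f_0=O(k^{-\gamma/2})$, uniformly. We use the inner product $\langle u,v\rangle=k^{-1}\sum_jg_*(j)u_jv_j$ for vectors and that of $L_2(f_*)$ for functions. Both norms are denoted by $\|\cdot\|$.

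The operator $Su=K(g_*u)/f_*$ is a contraction by Jensen's inequality, and its adjoint is $K^*$. Let $\kappa$ be the diagonal matrix with entries $\kappa_j=\alpha_j/(\nu g_*(j))$, and set

$$B=K^*S,\qquad H=B+\kappa,\qquad M=I-H,\qquad Q_t=\sum_{m=0}^{t-1}M^m.$$

These operators are self-adjoint, and the spectrum of $H$ lies in $(0,1+o(1)]$. Define vectors $\chi_x$ and $\delta_j$ by $\langle\chi_x,u\rangle=Su(x)$ and $\langle\delta_j,u\rangle=u_j$. Explicitly, $\chi_x(j)=\beta_j(x)/f_*(x)$.

Let $T=\lceil\nu L^2/\max(a,L^{C_0})\rceil$. Put $\bar T=T$ if $a<L^{C_0}$, and $\bar T=n^6$ otherwise. Then

$$\|\kappa\|\lesssim L^2/T,\qquad \sqrt{T/\nu}\lesssim L^{1-C_0/2}.\tag{2.4}$$

When $\bar T=n^6$, we also have $\kappa_j\gtrsim L^2/T$. In that case $\|M^m\|$ and $(1-\kappa_j)^m$ are negligible for $m\ge T$.

Let $\mathbb P_n$ be the empirical measure and $P_0$ the true law. By Bernstein's inequality on a grid, the event $\Omega_n$ that

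$$|(\mathbb P_n-P_0)(I)|\le L\sqrt{(|I|+1/k)/n}\quad\text{for all intervals }I$$

has probability tending to one. On $\Omega_n$,

$$|(\mathbb P_n-P_0)(\phi\beta_j)|\preceq\rho_j\quad\text{for all }\phi\text{ with }|\phi|\le1,\ |\phi'|\le k/\ell.\tag{2.5}$$

Indeed, the supremum and the variation of $\phi\beta_j$ on a window about $y_j$ are $\preceq k/\ell_j$, and (2.5) follows on integrating by parts. In particular, $\mathbb P_n\beta_j\lesssim1$.

We carry out step (i) by drawing independent gamma variables $\nu g_t(j)$ with shapes $\alpha_j+N_j$ and normalizing them. Thus $f^{(t)}=Kg_t/(k^{-1}\sum_jg_t(j))$. Let $\mathscr F_t$ be generated by the data and $g_0,\dots,g_t$, and let $\mathscr F_{-1}$ be generated by the data. For $t\ge0$,

$$E(g_{t+1}(j)\mid\mathscr F_t)=g_t(j)\,\mathbb P_n(\beta_j/Kg_t)+\alpha_j/\nu.\tag{2.6}$$

Put $u_t=g_t/g_*-1$ and $\xi_t=\{g_t-E(g_t\mid\mathscr F_{t-1})\}/g_*$. We redefine $\xi_t$ to be zero off $\Omega_n$, and also when $t\ge1$ and $\|u_{t-1}\|_\infty>1/L$. The proof below shows that, with probability tending to one, this changes nothing up to time $\bar T$. The approximating autoregression is

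$$v_0=z_0+\xi_0,\qquad v_{t+1}=Mv_t+z+\xi_{t+1},\tag{2.7}$$

where $z_0(j)=k(\mathbb P_n-P_0)(I_j)/g_*(j)$ and $z(j)=(\mathbb P_n-P_0)(\beta_j/f_*)$.

**THEOREM 2.1.** *Assume (A1)–(A3), and let $C_0$ be sufficiently large. With probability tending to one, the following hold for all $x\in[0,1]$. For $t\le t_0$,*

$$|f^{(t)}(x)-\bar f^{(t)}(x)-f_*(x)Sv_t(x)|\le n^{-c}\varepsilon_n.\tag{2.8}$$

*For $t_0\le t\le\bar T$, we have $|f^{(t)}(x)-f_0(x)|\preceq\rho(x)$ and*

$$|f^{(t)}(x)-f_0(x)-f_*(x)Sv_t(x)|\le\rho(x)/L+L^Ck^{-\gamma/2}.\tag{2.9}$$

PROOF. *Step 1: concentration.* The normalizer $k^{-1}\sum_jg_t(j)$ is $1/n$ times a gamma variable with shape $n+\sum_j\alpha_j$. By (2.1), it is $1+O(n^{-c}\varepsilon_n)$ for all $t\le\bar T$, except with negligible probability. We may therefore replace $f^{(t)}$ by $Kg_t$.

Let $\psi$ be a nonrandom vector bounded by a power of $n$, and let $\iota\psi$ be the step function equal to $\psi_j$ on $I_j$. Then $\langle\psi,z_0\rangle=(\mathbb P_n-P_0)\iota\psi$ and $\langle\psi,z\rangle=(\mathbb P_n-P_0)S\psi$. Also $\|\psi\|_\infty\lesssim\sqrt k\|\psi\|$, and $\|S\psi\|_\infty\preceq\sqrt k\|S\psi\|$ by (A.3).

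Given $\mathscr F_{t-1}$, the variable $n\langle\psi,\xi_t\rangle$ is either zero or the centered version of the sum of independent terms

$$\sum_{i=1}^nE_i\psi_{Z_i}+\sum_{j=1}^k\Gamma_j\psi_j.\tag{2.10}$$

Here the $E_i$ are standard exponential and $\Gamma_j$ is gamma with shape $\alpha_j$. For $|\zeta|\,\|\psi\|_\infty\le1/2$, its cumulant generating function at $\zeta$ is at most

$$2\zeta^2\nu\sum_j\psi_j^2E(g_t(j)\mid\mathscr F_{t-1})\lesssim n\zeta^2\|\psi\|^2.$$

Exponential inequalities now show that, for an interval $J$ of times and except with negligible probability,

$$|\langle\psi,z_0\rangle|\preceq\frac{\|\psi\|}{\sqrt n},\qquad|\langle\psi,z\rangle|\preceq\frac{\|S\psi\|}{\sqrt n},\qquad\Big|\Big\langle\psi,\sum_{t\in J}\xi_t\Big\rangle\Big|\preceq\sqrt{\frac{|J|}n}\,\|\psi\|.\tag{2.11}$$

It suffices to consider $x$ in a grid of polynomially small mesh, since the functions to be bounded have polynomially bounded derivatives. We then need (2.11) for only polynomially many $\psi$ and $J$. Assume from now on that all these inequalities and $\Omega_n$ hold. The rest of the proof is deterministic.

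*Step 2: the first $t_0$ sweeps.* Let $D_t=g_t-\bar g_t$. We claim that $\|D_t-g_*v_t\|_\infty\le n^{-c}\varepsilon_n$ for $t\le t_0$. The operator $M$ is bounded in the supremum norm, so (2.11) with $\psi=\delta_j$ gives $\|v_t\|_\infty\preceq\nu^{-1/2}$ for these $t$. The claim holds at $t=0$, because $D_0=g_*v_0+\alpha/\nu$. If it holds at $t$, then $\|D_t\|_\infty\preceq\nu^{-1/2}$, and expansion of (2.6) gives

$$\begin{aligned}D_{t+1}(j)={}&\bar g_t(j)(\mathbb P_n-P_0)\frac{\beta_j}{\bar f^{(t)}}+D_t(j)\,\mathbb P_n\frac{\beta_j}{\bar f^{(t)}}-\bar g_t(j)\,\mathbb P_n\frac{\beta_jKD_t}{(\bar f^{(t)})^2}\\&+g_*(j)\xi_{t+1}(j)+O\big(\|D_t\|_\infty^2+(a+1)/\nu\big).\end{aligned}$$

By (2.2) and (2.5), replacing $\mathbb P_n$ by $P_0$ in the second and third terms costs $\preceq1/\nu$. Replacing $\bar g_t,\bar f^{(t)}$ by $g_*,f_*$ throughout, and $f_0$ by $f_*$ in those two terms, costs $\preceq(k\nu)^{-1/2}=n^{-1/2}$. Hence $D_{t+1}/g_*=M(D_t/g_*)+z+\xi_{t+1}$ up to an error controlled by (2.1). This proves the claim and (2.8). In particular,

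$$\|u_{t_0}-v_{t_0}\|_\infty\le n^{-c}\varepsilon_n,\qquad\|u_{t_0}\|_\infty\preceq\nu^{-1/2}.\tag{2.12}$$

*Step 3: the exact recursion.* Put $e_t=Su_t$, so that $Kg_t=f_*(1+e_t)$. Let $\theta_t(j)=\mathbb P_n(\beta_j/Kg_t)-1+\kappa_j$. As long as $\|u_t\|_\infty\le1/L$, relation (2.6) says that

$$u_{t+1}=(I-\kappa)u_t+\theta_t+u_t\theta_t+\xi_{t+1}.\tag{2.13}$$

Let $b=f_0/f_*-1+a/(\nu f_0)$, and note that $\|b\|_\infty\lesssim k^{-\gamma/2}+a/\nu\lesssim\varepsilon_n$. Since $1/(1+e)=1-e+e^2/(1+e)$,

$$\theta_t=z+K^*b-Bu_t+r_t,\tag{2.14}$$

where

$$r_t(j)=\mathbb P_n\frac{e_t^2\beta_j}{(1+e_t)f_*}-(\mathbb P_n-P_0)\frac{e_t\beta_j}{f_*}-\int e_t\Big(\frac{f_0}{f_*}-1\Big)\beta_j+\Big(\kappa_j-\frac a\nu\int\frac{\beta_j}{f_0}\Big).$$

If $\|u_t\|_\infty\le1/L$ and $|e_t|\preceq\rho$, then

$$|r_t(j)|\preceq\nu^{-1/2}\rho_j.\tag{2.15}$$

Indeed, the first term is $\preceq\rho_j^2$, the third is $\preceq\varepsilon_n\rho_j$, and the fourth is $O((a+1)\nu^{-1}k^{-1/2})$. For the second term, (A.1) shows that $f_*e_t$ differs negligibly, together with its derivative, from a polynomial of degree $d=\lceil L\sqrt k\rceil$. The Markov and Bernstein inequalities for polynomials give

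$$|(f_*e_t)'|\preceq\nu^{-1/2}\min(d^2,d/\sqrt\omega)\preceq\nu^{-1/2}k/\ell.$$

Now (2.2) and (2.5) apply.

*Step 4: linear response.* Say that a sequence of vectors $F_t$, $t_0\le t\le t_1$, where $t_1\le\bar T$, has *size $\eta$* if

$$\Big|\Big\langle\psi,\sum_{t\in J}F_t\Big\rangle\Big|\preceq\eta\sqrt{|J|/n}\,\|\psi\|$$

for all intervals $J$ with $|J|\le T$ and all $\psi$ of the form $M^m\chi_x$, $HM^m\chi_x$ or $M^mB\delta_j$ with $m<T$. These vectors are located, by Lemma A.2. The Cauchy–Schwarz inequality on a window therefore shows that the coordinatewise bound $|\sum_JF_t(j)|\preceq\eta\rho_j\sqrt{|J|}$ implies size $\eta$.

If $F$ has size $\eta$, its response $Y_t=\sum_{m=0}^{t-t_0}M^mF_{t-m}$ satisfies

$$|SY_t(x)|\preceq\eta\rho(x),\qquad\Big|\sum_{t\in J}(BY_t)_j\Big|\preceq\eta\rho_j\sqrt{|J|}\quad(|J|\le T).\tag{2.16}$$

To see this, note that terms with $m\ge T$ are absent or negligible. With $p=\min(t-t_0,T-1)$ and $\Sigma_m=F_t+\dots+F_{t-m}$, summation by parts gives

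$$\sum_{m\le p}\langle M^m\chi_x,F_{t-m}\rangle=\langle M^p\chi_x,\Sigma_p\rangle+\sum_{m<p}\langle HM^m\chi_x,\Sigma_m\rangle.$$

By Lemma A.3, this is $\preceq\eta\rho(x)\sum_{m\le p}(m+1)^{-1}$. The second sum in (2.16) equals $\sum_m\langle M^mB\delta_j,\sum_{t\in J}F_{t-m}\rangle$, where $F$ is taken to be zero before $t_0$. Lemma A.3 again leaves only a harmonic sum. This proves (2.16).

For $\psi$ located at $x$, the Cauchy–Schwarz inequality also gives

$$|\langle\psi,K^*b\rangle|=\Big|\int(S\psi)bf_*\Big|\preceq\frac{\|S\psi\|}{\sqrt n}\,\frac{\|b\|_\infty}{\rho(x)}.$$

Apply this and (2.11) to $\psi=Q_m\chi_x$ and $\psi=(I-Q_mB)\delta_j$. With $z_*=z+K^*b$, Lemmas A.2 and A.3 yield

$$|SQ_mK^*b|\preceq\|b\|_\infty,\qquad|SQ_mz_*|\preceq\rho,\qquad|((I-BQ_m)z_*)_j|\preceq\frac{\rho_j}{\sqrt{1+m\wedge T}}.\tag{2.17}$$

Let $Y$ be the response to $F_{t_0}=v_{t_0}$ and $F_t=\xi_t$, $t>t_0$. This sequence has size 1, by (2.7) and (2.11). Let $Y'$ be the response to $F'_{t_0}=u_{t_0}-v_{t_0}$ and $F'_{t+1}=r_t+u_t\theta_t$. While (2.13) holds,

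$$u_t=Q_{t-t_0}z_*+Y_t+Y'_t,\qquad v_t=Q_{t-t_0}z+Y_t.\tag{2.18}$$

*Step 5: induction in time.* Suppose that $\|u_t\|_\infty\le1/L$ for $t<t_1$, and that

$$\Big|\sum_{t\in J}r_t(j)\Big|+\Big|\sum_{t\in J}u_t(j)\theta_t(j)\Big|\le\rho_j\sqrt{|J|}\tag{2.19}$$

for all $j$ and all intervals $J\subset[t_0,t_1)$ with $|J|\le T$. By Step 2, this is true for $t_1=t_0$. We extend it by one sweep.

By (2.12) and (2.19), $F'$ has size 1 up to time $t_1$. Relations (2.14) and (2.16)–(2.18) then give, on $[t_0,t_1]$,

$$|e_t|\preceq\rho,\qquad\Big|\sum_{t\in J}(\theta_t-r_t)(j)\Big|\preceq\rho_j\sqrt{|J|}.\tag{2.20}$$

It follows that the sums of $\theta_t+u_t\theta_t+\xi_{t+1}$ over $J\subset[t_0,t_1)$ are $\preceq\sqrt{|J|/\nu}$ in each coordinate. Solve (2.13) coordinatewise and sum by parts against the monotone weights $(1-\kappa_j)^m$. Using (2.4), we get

$$\|u_t\|_\infty\preceq\sqrt{T/\nu},\qquad\|u_t-u_{t'}\|_\infty\preceq\sqrt{|t-t'|/\nu}\tag{2.21}$$

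for $t,t'\in[t_0,t_1]$ with $|t-t'|\le T$. Thus $\|u_{t_1}\|_\infty\le1/L$ if $C_0$ is large. Hence (2.15) holds up to time $t_1$, and $|\sum_J\theta_t(j)|\preceq\rho_j\sqrt{|J|}$ for $J\subset[t_0,t_1]$.

It remains to bound the product term. Fix a coordinate and put $A(J)=\sum_{t\in J}(u_t-u_{\min J})\theta_t$. This vanishes on singletons. If $J$ is cut into consecutive halves $J_1,J_2$, then

$$A(J)=A(J_1)+A(J_2)+(u_{\min J_2}-u_{\min J_1})\sum_{t\in J_2}\theta_t,$$

and the last term is $\preceq|J|\nu^{-1/2}\rho_j$. Repeated bisection has $O(L)$ generations, so $|A(J)|\preceq|J|\nu^{-1/2}\rho_j$. Adding $u_{\min J}\sum_J\theta_t$ and using (2.15), we find that the left side of (2.19) is

$$\preceq\sqrt{T/\nu}\,\rho_j\sqrt{|J|}\qquad\text{for }J\subset[t_0,t_1],\ |J|\le T.$$

The hidden power of $L$ depends on neither $t_1$ nor $C_0$. By (2.4), a large $C_0$ closes the induction.

We have shown that (2.20) holds up to $\bar T$ and that $F'$ has size $\sqrt{T/\nu}+n^{-c}$. By (2.16)–(2.18),

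$$|S(u_t-v_t)|\preceq\|b\|_\infty+(\sqrt{T/\nu}+n^{-c})\rho.$$

Since $Kg_t=f_*+f_*Su_t$, the theorem follows. $\square$

**3. Convergence rates.** Each sweep lets the sampler use two more derivatives of $f_0$. Orders in probability refer to the joint law of the data and the sampler, and $d_H$ is the Hellinger distance.

**THEOREM 3.1.** *Assume (A1)–(A3).*

(i) *If $t$ is fixed and $2t+2\ge s$, then $d_H(f^{(t)},f_0)=O_p(n^{-s/(2s+1)})$.*

(ii) *If $t_n$ is admissible and $2t_n+2\ge s$, then $d_H(f^{(t_n)},f_0)=O_p(n^{-s/(2s+1)}L^C)$.*

(iii) *If $t$ is fixed and $2t+2<s$, then for $0<x<1$,*

$$k^{t+1}\{f^{(t)}(x)-f_0(x)\}\to_p\tfrac12(-\mathcal D)^t\big[(\omega f_0')'\big](x),\qquad\mathcal D\phi=\big(\omega f_0(\phi/f_0)'\big)'.$$

PROOF. For fixed $t$, take $t_0\ge t$. By (2.7), the variance bounds of Step 1 and (2.2),

$$E(Sv_t(x))^2\lesssim\|\chi_x\|^2/n\lesssim\rho(x)^2.$$

Thus $Sv_t$ is $O_p(\varepsilon_n)$ both in $L_2$ and at interior points. Since $f_0$ is bounded below, $d_H(f,f_0)\lesssim\|f-f_0\|$. Parts (i) and (iii) now follow from (2.8) and Lemma A.1. Part (ii) follows from (i) when $t_n\le t_0$, and from $|f^{(t)}-f_0|\preceq\rho$ when $t_0\le t_n\le\bar T$. Lemma A.4 reduces larger admissible times to $t_n=n^5$. $\square$

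The rate in (i) is the minimax rate for $C^s$ densities. The limit in (iii) contains the term $\pm\frac12\omega^{t+1}f_0^{(2t+2)}$, so fewer sweeps do not suffice in general.

**4. Credible intervals.** Fix $0<x<1$. Let $\hat f_t$ be a median of $f(x)$ under $\Pi_{n,t}$, and put

$$\sigma_n^2=\frac{f_0(x)\sqrt k}{\pi n\sqrt{x(1-x)}}.$$

Credible intervals are taken with equal tails. Conditional laws given the data $\mathbf X$ are understood to converge weakly, in probability.

Write $\chi=\chi_x$, so that $\|\chi\|^2\asymp\sqrt k$, and let $q(t)=\langle\chi,Q_t\chi\rangle$. Solving (2.7) separates sampling error from simulation error:

$$Sv_t(x)=(\mathbb P_n-P_0)\Psi_t+\Xi_t,\qquad\Psi_t=\iota M^t\chi+SQ_t\chi,\qquad\Xi_t=\sum_{m=0}^t\langle M^{t-m}\chi,\xi_m\rangle.\tag{4.1}$$

**LEMMA 4.1.** *Along any sequences with $t+m\le\bar T$, the pair $\sqrt n(\Xi_t,\Xi_{t+m})$, given $\mathbf X$, is asymptotically centered normal, with variances $q(2t+1)$ and $q(2t+2m+1)$ and covariance $q(2t+m+1)-q(m)$. If $P_0\Psi_t^2\gtrsim\sqrt k$, then $\sqrt n(\mathbb P_n-P_0)\Psi_t$ is asymptotically centered normal with variance $P_0\Psi_t^2$.*

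PROOF. Work on $\Omega_n$. We have $n\operatorname{var}(\langle\psi,\xi_0\rangle\mid\mathbf X)=(1+o(1))\|\psi\|^2$, uniformly in $\psi$. If $\|u_t\|_\infty\le1/L$, then (2.10) shows that $n\operatorname{var}(\langle\psi,\xi_{t+1}\rangle\mid\mathscr F_t)$ equals

$$\frac2k\sum_j\psi_j^2g_t(j)\,\mathbb P_n\frac{\beta_j}{Kg_t}-\mathbb P_n\Big(\frac{K(g_t\psi)}{Kg_t}\Big)^2+\frac1n\sum_j\alpha_j\psi_j^2.$$

The first term is $(2+o(1))\|\psi\|^2$ and the last is $o(\|\psi\|^2)$. In the middle term, replacing $g_t$ by $g_*$ costs $O(1/L)\,\mathbb P_nK(\psi^2)=o(\|\psi\|^2)$. Replacing $\mathbb P_n$ by $P_0$ also costs $o(\|\psi\|^2)$. Indeed, the symmetric matrix $(\mathbb P_n-P_0)(p_i\beta_j/f_*^2)$ has absolute row sums $\preceq\nu^{-1/2}$, by (2.5) applied to $\phi=\sum_i\pm p_i/f_*^2$. The whole expression is therefore $(1+o(1))\langle\psi,(2I-H)\psi\rangle$.

Now $2I-H=I+M$, and

$$M^{2t}+\sum_{i<t}M^{2i}(I+M)=Q_{2t+1},\qquad M^mQ_{2t+1}=Q_{2t+m+1}-Q_m.$$

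This gives the stated conditional variances and covariance.

Regard the centered summands of (2.10), over all sweeps, as martingale differences. The third absolute moments of those making up $\langle\psi,\xi_t\rangle$ add up to $O(n^{-2}\|\psi\|_\infty\|\psi\|^2)$. We have $\|M^i\chi\|_\infty\lesssim\sqrt k\|\chi\|$, and the total variance is $\gtrsim\|\chi\|^2/n$. Hence the Lyapunov ratio is $O(\sqrt{k/n})$, and the martingale central limit theorem applies.

Finally, $\Psi_t$ is located at $x$, so $(P_0\Psi_t)^2\preceq k^{-1/2}P_0\Psi_t^2$. Also $\|\Psi_t\|_\infty\preceq k^{3/4}$, by (A.3) and Lemma A.3. Lindeberg's theorem gives the last assertion. $\square$

**THEOREM 4.1.** *Assume (A1)–(A3), and fix $t\ge0$. Put*

$$V_t=\int_0^\infty\big[1-(1-e^{-\zeta^2})^{2t+1}\big]d\zeta,\qquad W_t=\int_0^\infty\big[1-(1-e^{-\zeta^2/2})(1-e^{-\zeta^2})^t\big]^2d\zeta.$$

*Then*

$$\frac{f^{(t)}(x)-\hat f_t}{\sigma_n}\,\Big|\,\mathbf X\to_dN(0,V_t),\qquad\frac{\hat f_t-\bar f^{(t)}(x)}{\sigma_n}\to_dN(0,W_t).$$

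*Moreover, $V_0=W_0$, and $V_t>W_t$ for $t\ge1$. If $\min(\gamma,2t+2)>s$, the credible interval of level $2\Phi(y)-1$ covers $f_0(x)$ with probability tending to $2\Phi(y\sqrt{V_t/W_t})-1$.*

PROOF. Take $t_0\ge t$ and let $h=\sqrt{\omega(x)/k}$. Embed functions on $[0,1]$, including the step functions $\iota\psi$, in $L_2(\mathbb R)$ by $\phi\mapsto h^{1/2}\phi(x+h\,\cdot)$. Composed with the projections onto the embedded spaces, $K$ and $K^*$ become contractions of $L_2(\mathbb R)$. By the local de Moivre–Laplace theorem and Bernstein's inequality, both converge strongly to convolution with the standard normal density. For the same reason, the image of $h^{1/2}f_0(x)\chi$ converges in $L_2$ to that density. Multiplication by $g_*$, $f_*$ or $f_0$ converges strongly to multiplication by the constant $f_0(x)$, and $\|\kappa\|\to0$.

Thus $S$ and $M$ have limiting Fourier multipliers $e^{-\zeta^2/2}$ and $1-e^{-\zeta^2}$. Plancherel's theorem gives

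$$f_0(x)^2q(2t+1)/n\sim\sigma_n^2V_t,\qquad f_0(x)^2P_0\Psi_t^2/n\sim\sigma_n^2W_t.$$

By (2.8), (4.1) and Lemma 4.1, both limits hold with $\hat f_t$ replaced by $\bar f^{(t)}(x)+f_*(x)(\mathbb P_n-P_0)\Psi_t$. The conditional limit shows that this center differs from the median by $o_p(\sigma_n)$.

With $A(\zeta)=(1-e^{-\zeta^2})^t$, direct expansion gives

$$V_t-W_t=2\int_0^\infty(1-e^{-\zeta^2/2})A(\zeta)\{1-A(\zeta)\}\,d\zeta,$$

which vanishes only for $t=0$. If $\min(\gamma,2t+2)>s$, Lemma A.1 gives $\bar f^{(t)}(x)-f_0(x)=o(\sigma_n)$. The coverage statement follows. $\square$

The elementary case $t=0$ has $V_0=\sqrt\pi/2$ and is the limit conjectured in display (4.6) of Ghosal (2001), here in probability. For $t=1$, the ratio $V_1/W_1\approx1.176$ gives the coverage quoted in the Introduction.

**THEOREM 4.2.** *Assume (A1)–(A3) with $\gamma>s$. Let $t_n\to\infty$ be admissible, and put $\tau_n=\min(t_n,n/k)$. Then*

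$$\frac{f^{(t_n)}(x)-\hat f_{t_n}}{\sigma_n(\log\tau_n)^{1/4}}\,\Big|\,\mathbf X\to_dN(0,1),\qquad\frac{\hat f_{t_n}-f_0(x)}{\sigma_n(\log\tau_n)^{1/4}}\to_dN(0,1).$$

*Hence credible intervals for $f_0(x)$ have asymptotically exact coverage. If $a_n\ge(\log n)^{C_0}$, this applies to the posterior, with $\tau_n=n/k$.*

PROOF. By Lemma A.4, we may assume that $t=t_n\le\min(\bar T,n^5)$. The error in (2.9) is $o(\sigma_n)$. Put

$$\Lambda(\tau)=\frac{\sqrt{k\log\tau}}{\pi f_0(x)\sqrt{\omega(x)}}.$$

Since $\|M^t\chi\|^2\lesssim\sqrt k$, the first term of $\Psi_t$ can be ignored. By Lemma 4.1, it is enough to show that

$$q(t)\sim\|SQ_t\chi\|^2\sim\Lambda(t\wedge\nu)\qquad(t\to\infty,\ t\le3\bar T).\tag{4.2}$$

We first prove that, if $n^{-7}\le\eta\to0$,

$$R(\eta):=\langle\chi,(B+\eta)^{-1}\chi\rangle=\sup_u\frac{(Su(x))^2}{\|Su\|^2+\eta\|u\|^2}\sim\Lambda(1/\eta).\tag{4.3}$$

Expand $U=K(g_*u)=\sum_lc_l\phi_l$ in orthonormal Legendre polynomials. Then $Su(x)=U(x)/f_*(x)$ and $\|Su\|^2\sim\int U^2/f_0$. By (A.1), $\|u\|^2\asymp\sum_lc_l^2/\lambda_l$. We use the classical asymptotics of the Christoffel function for a positive continuous weight [see Máté, Nevai and Totik (1991)]:

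$$\sup_{\deg U\le m}\frac{U(x)^2}{\int U^2/f_0}\sim\frac{mf_0(x)}{\pi\sqrt{\omega(x)}}\qquad(m\to\infty).\tag{4.4}$$

Let $m_*=\sqrt{k\log(1/\eta)}$ and fix $0<\epsilon<1$. For degrees $l\le(1-\epsilon)m_*$, we have $\eta/\lambda_l\to0$ uniformly. Restricting $U$ to these degrees gives $R(\eta)\ge(1-\epsilon-o(1))\Lambda(1/\eta)$.

Conversely, normalize the denominator in (4.3) to be one, and let $U_2$ collect the terms with $l>(1+\epsilon)m_*$. Then $\int U_2^2\lesssim\eta^{2\epsilon}$. Since the $\phi_l(x)$ are bounded,

$$U_2(x)^2\lesssim\eta^{-1}\sum_{l>(1+\epsilon)m_*}\lambda_l\lesssim\eta^{2\epsilon}\sqrt k.$$

Applying (4.4) to $U-U_2$ gives $R(\eta)\le(1+\epsilon+o(1))\Lambda(1/\eta)$. This proves (4.3).

Define $\tau'$ by $1/\tau'=1/t+a/\nu$. Then $\kappa_j+1/t\asymp1/\tau'$, and $\log\tau'\sim\log(t\wedge\nu)$. Matrix inversion reverses order, so (4.3) yields

$$\langle\chi,(H+1/t)^{-1}\chi\rangle\sim\langle\chi,(H+2/t)^{-1}\chi\rangle\sim\Lambda(\tau').$$

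Let $Q_t(\lambda)=\{1-(1-\lambda)^t\}/\lambda$. For $0<\lambda\le3/2$, both $Q_t(\lambda)$ and $\lambda Q_t(\lambda)^2$ differ from $(\lambda+1/t)^{-1}$ by at most a constant times

$$\min\{t,1/(t\lambda^2)\}\asymp(\lambda+1/t)^{-1}-(\lambda+2/t)^{-1}.$$

By the spectral theorem, $q(t)$ and $\langle Q_t\chi,HQ_t\chi\rangle$ are both asymptotic to $\Lambda(\tau')$. The second of these is an upper bound for $\|SQ_t\chi\|^2$.

For the lower bound, take $u=Q_t\chi$ and $\eta=1/(\tau'\log\tau')$ in (4.3). Since $0\le Q_t\lesssim\tau'I$, we have $\eta\|u\|^2=o(q(t))$. Hence

$$q(t)^2\le R(\eta)\{\|SQ_t\chi\|^2+o(q(t))\},$$

and (4.2) follows. $\square$

REMARK 4.1. Under the assumptions of Theorem 4.2, suppose that all $\alpha_j>0$ and that $\limsup\log t_n/\log\nu<1$. The limiting variances at times $t_n$ and $\lfloor\nu L^{-C_0}\rfloor$ have a ratio bounded away from one. Total variation distance to the stationary law does not increase with time. By the triangle inequality, the distance between $\Pi_{n,t_n}$ and the posterior therefore stays bounded away from zero in probability. So exact coverage does occur before convergence, including for the uniform and Bernstein–Dirichlet priors.

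**5. A single run of the sampler.** The chain forgets the value $f(x)$ on a logarithmic time scale. In the next theorem, $t_n=\infty$ refers to the stationary chain.

**THEOREM 5.1.** *Under the assumptions of Theorem 4.2, let $m_n\ge1$ be such that $t_n+m_n$ is admissible and $\log m_n/\log\tau_n\to\mu\in[0,1]$. Given $\mathbf X$, the pair*

$$\frac{\big(f^{(t_n)}(x)-\hat f_{t_n},\ f^{(t_n+m_n)}(x)-\hat f_{t_n}\big)}{\sigma_n(\log\tau_n)^{1/4}}$$

*converges to a centered bivariate normal law with unit variances and correlation $1-\sqrt\mu$.*

PROOF. Again we may assume that $t_n\le n^5$. By (4.2), the quantities $q(2t_n+1)$, $q(2t_n+m_n+1)$ and $q(2t_n+2m_n+1)$ are all asymptotic to $\Lambda(\tau_n)$. Also $q(m_n)/\Lambda(\tau_n)\to\sqrt\mu$; along bounded subsequences of $m_n$, use $q(m_n)\lesssim\sqrt k$. Lemma 4.1 gives the correlation.

It remains to compare the centers. For $t<t'$, the function $\lambda\{Q_{t'}(\lambda)-Q_t(\lambda)\}$ takes values in $[0,1]$ when $\lambda\le1$. Eigenvalues above one contribute $O(\|\chi\|^2)$, so

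$$\|S(Q_{t'}-Q_t)\chi\|^2\le q(t')-q(t)+O(\sqrt k).\tag{5.1}$$

This is $o(\Lambda(\tau_n))$ whenever $\log(t\wedge\nu)\sim\log(t'\wedge\nu)\sim\log\tau_n$. The sampling terms in (4.1) at two such times therefore agree on the scale of the theorem. $\square$

**THEOREM 5.2.** *Under the assumptions of Theorem 4.2, let $t_n$ be finite and $0<p<1$. The interval between the empirical $p/2$ and $1-p/2$ quantiles of $f^{(1)}(x),\dots,f^{(t_n)}(x)$ covers $f_0(x)$ with probability tending to $1-p$.*

PROOF. Center the values at $\hat f_{t_n}$, divide them by $\sigma_n(\log\tau_n)^{1/4}$, and let $G_n$ be their empirical distribution function. By Theorem 4.2, it suffices to prove that $G_n(y)\to_p\Phi(y)$ for each $y$.

Suppose that $t_n\le n^5$. For all but a vanishing fraction of the pairs $t<t'\le t_n$, both $t$ and $t'-t$ exceed $t_n/\log t_n$. Along any sequence of such pairs, (2.9), Lemma 4.1, (4.2) and (5.1) show that the two standardized values converge to independent standard normal variables. Hence $EG_n(y)\to\Phi(y)$ and $EG_n(y)^2\to\Phi(y)^2$.

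If $t_n>n^5$, discard the first $n^4$ sweeps. By Lemma A.4, we may treat the rest of the run as stationary, and the conditional variance of $G_n(y)$ is then $O(n^2/t_n)$. Its conditional mean tends to $\Phi(y)$ by Theorem 4.2. $\square$

We expect the first restriction in (1.2) to be unnecessary for the uniform prior. Our proof does not show this, because (2.21) no longer keeps the individual weights near $g_*$ once $t$ reaches $n/k$.

## APPENDIX

The operator $KK^*$ is the Bernstein–Durrmeyer operator. Its eigenfunctions are the orthonormal Legendre polynomials $\phi_l$ on $[0,1]$, with eigenvalues $\lambda_l=\prod_{i=1}^l(k-i)/(k+i)$ for $0\le l<k$ [Derriennic (1981); see also Diaconis, Khare and Saloff-Coste (2008)]. Consequently, if $U=Kg=\sum_lc_l\phi_l$,

$$\sum_l\frac{c_l^2}{\lambda_l}=\frac1k\sum_jg_j^2,\qquad\lambda_l\le e^{-l(l+1)/k},\tag{A.1}$$

and $-\log\lambda_l\sim l(l+1)/k$ for $1\le l=o(k)$. In particular, $\lambda_d$ is negligible for $d=\lceil L\sqrt k\rceil$. We also use the standard relations [Szegő (1975)]

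$$\int\omega\,(U')^2=\sum_ll(l+1)c_l^2,\qquad\phi_l(x)^2\lesssim\min\{l+1,\omega(x)^{-1/2}\}.\tag{A.2}$$

Splitting $K(g_*u)$ at degree $d$ gives

$$(Su(x))^2\lesssim L^2\frac k{\ell(x)}\|Su\|^2+k^2\lambda_d\|u\|^2.\tag{A.3}$$

The first lemma shows that finitely many EM steps attain the order of approximation $k^{-\gamma/2}$, which Lorentz (1963) obtained for polynomials with positive Bernstein coefficients.

**LEMMA A.1.** *For fixed $t$, we have $\max_j|\bar g_t(j)-f_0(y_j)|\lesssim k^{-1/2}$ and $\|\bar f^{(t)}-f_0\|_\infty\lesssim k^{-\min(t+1,\gamma/2)}$. If $2t+2<\gamma$, then $k^{t+1}(\bar f^{(t)}-f_0)\to\frac12(-\mathcal D)^t[(\omega f_0')']$ uniformly.*

PROOF. Put $h=k^{-1/2}$. Let $\mathscr E_m$ consist of the sequences of functions, or their restrictions to the grid, of the form

$$u=\sum_{m\le i<\gamma}h^iu_i+O(h^\gamma).$$

Here $i$ runs over integers, $u_i$ is bounded in $C^{\gamma-i}$ uniformly in $k$, and the remainder is uniform. Clearly $\mathscr E_m\mathscr E_{m'}\subset\mathscr E_{m+m'}$.

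Consider the three averaging operations $K$, $K^*$ and averaging over $I_j$. For each of them, the moment of order $i\ge1$ about the evaluation point is a polynomial in that point, of degree at most $i$, with coefficients $O(h^{\max(i,2)})$. By Taylor's theorem, $K-I$ and $K^*-I$ map $\mathscr E_m$ into $\mathscr E_{m+2}$. If $m+2<\gamma$, then modulo $\mathscr E_{m+3}$,

$$Ku-u=\tfrac12h^{m+2}\omega u_m'',\qquad K^*u-u=h^{m+2}\big(\omega'u_m'+\tfrac12\omega u_m''\big).\tag{A.4}$$

Similarly, $\bar g_0-f_0\in\mathscr E_2$, with leading term $\frac12h^2\omega'f_0'$ if $\gamma>2$. So $\bar f^{(0)}-f_0\in\mathscr E_2$, with leading term $\frac12h^2(\omega f_0')'$ in that case.

Suppose that $\bar g_t-f_0\in\mathscr E_2$ and $\bar f^{(t)}-f_0\in\mathscr E_{2t+2}$. A finite geometric expansion shows that $r=f_0/\bar f^{(t)}-1\in\mathscr E_{2t+2}$. Hence $\bar g_{t+1}-f_0\in\mathscr E_2$, and

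$$\bar f^{(t+1)}-f_0=(K-I)(\bar g_tK^*r)+\bar g_t(K^*-I)r-r(K-I)\bar g_t\in\mathscr E_{2t+4}.$$

If $2t+4<\gamma$, (A.4) shows that the leading term is $h^{2t+4}(\omega f_0r_{2t+2}')'$. The coefficient $r_{2t+2}$ is $-1/f_0$ times the leading coefficient of $\bar f^{(t)}-f_0$. This completes the induction. $\square$

**LEMMA A.2.** *Uniformly in $m\le n^6$, the operators $M^m$ and $Q_m$ map vectors located at $x$ to vectors located at $x$.*

PROOF. It is enough to show that $M^m\delta_j$ is located at $y_j$. By reflection, assume that $j\le(k+1)/2$. Put $r=j+\lceil L^8\rceil$, and let $H_1,M_1$ be the compressions of $H,M$ to vectors supported on $\{i\le4r\}$. Let $G$ be multiplication by $e^{\eta(i-1)}$, where $|\eta|=L^{-2}r^{-1/2}$. Write $\Delta=GH_1G^{-1}-H_1$ and $[u]=\|Su\|+n^{-5}\|u\|$. We claim that, for $u,v$ with this support,

$$|\langle u,\Delta v\rangle|\lesssim L^{-1}[u][v].\tag{A.5}$$

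The diagonal part $\kappa$ commutes with $G$, so only $B$ matters. Let $U=K(g_*u)$, $\tilde U=K(g_*v)$ and $x_\eta=xe^\eta/(1-x+xe^\eta)$. Exponential tilting of the binomial distribution gives

$$\langle u,GBG^{-1}v\rangle=\int_0^1\{1+2\omega(x)(\cosh\eta-1)\}^{k-1}\,\frac{U(x_\eta)\tilde U(x_{-\eta})}{f_*(x)}\,dx.$$

Let $\bar x=\min(1,32r/k)$. For $x>\bar x$, we have $\sum_{i\le4r}p_i(x)\le e^{-r}$, while the relevant entries of $G^{\pm1}$ are $e^{o(r)}$. This range therefore contributes a negligible multiple of $\|u\|\|v\|$, and the same is true for $\eta=0$.

On $[0,\bar x]$, the first factor in the integrand is $1+O(L^{-4})$. Moreover, $\partial x_\eta/\partial\eta=\omega(x_\eta)$, $x_\eta\le2\bar x$, and the map $x\mapsto x_\eta$ has derivative $1+o(1)$. By (A.1) and (A.2),

$$\int_0^{\bar x}\{U(x_\eta)-U(x)\}^2dx\lesssim\eta^2\bar x\int\omega\,(U')^2\lesssim\eta^2\bar x\,d^2[u]^2\lesssim L^{-2}[u]^2.$$

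The same holds for $\tilde U$, and (A.5) follows.

By (A.5), $\|\Delta v\|\lesssim[v]/L$. We also have $\|H_1v\|^2\le(1+o(1))\langle v,H_1v\rangle$ and $[v]^2\le2\langle v,H_1v\rangle+2n^{-10}\|v\|^2$. Expanding the square,

$$\|GM_1G^{-1}v\|^2\le\|v\|^2-(1-o(1))\langle v,H_1v\rangle+O(L^{-1})[v]^2\le(1+n^{-10})\|v\|^2.$$

Thus $\|GM_1^mG^{-1}\|\le2$ for $m\le n^6$. Choosing the sign of $\eta$, we see that the $(i,j)$ entry of $M_1^m$ is $O(e^{-|\eta||i-j|})$. It is negligible if $|i-j|\ge L^4\sqrt r$, and in particular if $i>2r$. Note that $L^4\sqrt r\lesssim L^8\ell_j$.

The entries of $B$ that link $\{i\le2r\}$ to $\{i>4r\}$ are negligible, by binomial tail bounds. Since $\|M\|\le1$, it follows that

$$M^m\delta_j-M_1^m\delta_j=\sum_{p<m}M^{m-1-p}(M-M_1)M_1^p\delta_j$$

is negligible. $\square$

**LEMMA A.3.** *For $m\le\bar T$,*

$$(m+1)^{1/2}\|M^m\chi_x\|+(m+1)^{3/2}\|HM^m\chi_x\|+\|SQ_m\chi_x\|\preceq\sqrt n\,\rho(x),$$

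$$(1+m\wedge T)\|M^mB\delta_j\|+(1+m\wedge T)^{1/2}\|S(I-Q_mB)\delta_j\|\preceq\sqrt n\,\rho_j.$$

PROOF. Note that $n\rho^2=k/\ell$ and $\|Su\|\le\|H^{1/2}u\|$. By (A.3),

$$\langle\chi_x,(H+n^{-6})^{-1}\chi_x\rangle\preceq n\rho(x)^2.$$

On $(0,3/2]$, the products of $\lambda+n^{-6}$ with $(1-\lambda)^{2m}$, $\lambda^2(1-\lambda)^{2m}$ and $\lambda Q_m(\lambda)^2$ are respectively $O((m+1)^{-1})$, $O((m+1)^{-3})$ and $O(1)$. The spectral theorem gives the first assertion.

The eigenvectors $K^*\phi_l$ of $K^*K$ are orthogonal polynomials of degree $l$ in $j$, and so are the discrete Chebyshev polynomials. Their difference equation gives, for a polynomial vector $v$ of degree at most $d$,

$$\sum_ii(k-i)(v_{i+1}-v_i)^2\le d(d+1)\sum_iv_i^2.$$

For $j\le(k+1)/2$, compare $v_j$ with the next $p=\lceil\sqrt j\rceil$ coordinates. There $i(k-i)\gtrsim jk$, so

$$v_j^2\lesssim\Big(\frac1p+\frac{pd^2}{jk}\Big)\sum_iv_i^2\lesssim\frac{L^2}{\ell_j}\sum_iv_i^2.$$

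The other indices are symmetric. Let $g_*\tilde\delta_j$ be the Euclidean projection of $g_*\delta_j$ onto these polynomial vectors. The last bound shows that $\|\tilde\delta_j\|\preceq\sqrt n\rho_j$. Since $\lambda_d$ is negligible, so are $S(\delta_j-\tilde\delta_j)$ and $B(\delta_j-\tilde\delta_j)$. We may therefore replace $\delta_j$ by $\tilde\delta_j$. The second assertion follows from (2.4), the identities

$$M^mB=M^mH-M^m\kappa,\qquad I-Q_mB=M^m+Q_m\kappa,$$

and the spectral bounds $\|M^mH\|\lesssim(m+1)^{-1}$, $\|H^{1/2}M^m\|\lesssim(m+1)^{-1/2}$ and $\|H^{1/2}Q_m\|\lesssim\sqrt T$. $\square$

The final lemma is a crude mixing bound, proved by a standard conductance argument. It is needed only to pass to very large times.

**LEMMA A.4.** *Suppose that $1\le\alpha_j\le n$ and $k\le n$. For any data in $(0,1)$, the chain of weights has spectral gap at least $c/n^2$. For $t\ge n^4$, the total variation distance between $\Pi_{n,t}$ and $\Pi_{n,\infty}$ is negligible.*

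PROOF. Being a marginal chain of a two-block Gibbs sampler, the chain is reversible with nonnegative spectrum. Its stationary law $\Pi$ is log-concave on the simplex. Lovász and Vempala (2007) proved that a log-concave probability measure on a convex body satisfies

$$\Pi(A_3)\ge\operatorname{cr}(A_1,A_2)\,\Pi(A_1)\Pi(A_2)$$

for every measurable partition $A_1,A_2,A_3$. Here $\operatorname{cr}(A_1,A_2)$ is the infimum of the cross-ratio distance between points of the two sets. On the simplex, $1+\operatorname{cr}(w,w')=\max_{i,j}w_iw_j'/(w_jw_i')$.

If $\operatorname{cr}(w,w')\le1/(2n)$, the laws of the labels given $w$ and $w'$ overlap by at least $(1+1/(2n))^{-n}>1/2$. So do the transition probabilities from $w$ and $w'$.

Given $A$ with $\Pi(A)\le1/2$, let $A_1\subset A$ and $A_2\subset A^c$ consist of the points from which the chain crosses to the other side with probability less than $1/4$. Then $\operatorname{cr}(A_1,A_2)\ge1/(2n)$. If either set has at most half the mass of its side, the stationary flow out of $A$ is at least $\Pi(A)/8$. Otherwise the flow is at least $\Pi(A_3)/8\ge\Pi(A)/(128n)$. Cheeger's inequality [Lawler and Sokal (1988)] bounds the gap below by half the squared conductance, which proves the first assertion.

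The initial law is the posterior conditioned on the initial labels. By the Pólya urn formula, these labels have prior probability at least $(n+\sum_j\alpha_j)^{-n}$. For $x\in I_j$, the index $j$ maximizes $p_i(x)$, so $\beta_j(x)\ge1$. The marginal likelihood is at most $k^n$. Hence the initial law has density at most $e^{CnL}$ with respect to $\Pi$. After $t$ sweeps, the distance is at most $e^{CnL-ct/n^2}$. $\square$
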